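# Optimal proximal matrices for the parameterized proximal point algorithm with serial and parallel stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized Proximal Point Algorithm (PPA) of Bai, Li, Dai and Li updates one block of a $p$-block convex program first and the others in parallel. Its penalty parameters must exceed $(p-1)\beta$ on the parallel blocks, where $\beta$ is the multiplier step. We ask how small the penalties can be made by any proximal matrix that splits the iteration into $q$ stages. For positive definite matrices we determine the exact parameter region. In particular, for equal stages a common penalty $\sigma$ is admissible for all data if and only if $\sigma>\beta p/c_q^2$, where $c_q=q\sin\frac{\pi}{2q}$. Serial updating therefore gains at most a factor $\pi^2/4$. Explicit indefinite matrices reduce the sufficient bound to about $3\beta p/\pi^2$, but no symmetric matrix removes the factor $p$. For resource allocation problems with condition number $\kappa$, and equal stages of at least two blocks, the best linear convergence factor in the positive definite class is $1-(2c_q+o(1))/\sqrt\kappa$.

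## 1 Introduction

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $I$ for an identity matrix and $\mathbf 1$ for the vector of ones. For a symmetric matrix $G$, possibly indefinite, $\|z\|_G^2$ means $\langle z,Gz\rangle$.

The problem under study is
$$\min\ f(x)=\sum_{i=1}^p f_i(x_i)\quad\text{s.t.}\quad Ax=\sum_{i=1}^pA_ix_i=b, \tag{1.1}$$
where $p\ge2$, $A_i\in\mathbb R^{m\times n_i}$, and each $f_i$ is closed, proper and convex. Set constraints on $x_i$ are included in $f_i$.

**Assumption 1.1.** The Lagrangian $f(x)-\langle\lambda,Ax-b\rangle$ has a saddle point $w^*=(x^*,\lambda^*)$, and every $A_i$ has full column rank.

A customized PPA [2] chooses its proximal matrix so that each iteration decomposes into subproblems
$$\min_{x_i}\ f_i(x_i)-\langle\hat\lambda_i,A_ix_i\rangle+\frac{\sigma_i}2\|A_i(x_i-x_i^k)\|^2. \tag{1.2}$$
For a given multiplier step $\beta$, a large penalty $\sigma_i$ means a short primal step, and much work has gone into reducing the ratio $\sigma_i/\beta$. The Jacobian method of He, Xu and Yuan [3] uses the threshold $p$. He, Tao and Yuan [4] update one block first and obtain $p-1$ for the others. He and Yuan [5] obtain $p/2$ with two equal groups. Indefinite proximal terms lower the Jacobian threshold to $3p/4$ [6], and the three-block threshold of [4] to $3/2$ [7].

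The closest work is that of Xu [8], who mixes Jacobian and Gauss–Seidel updates with weights found by a semidefinite program. His condition requires a ratio above $0.458p$ (see Section 3.2). Gaussian back substitution [9] and graph-based splittings [10, 11] use other mechanisms, and our lower bounds do not address them.

Bai et al. [1] gave the first block its own coupling parameter $\varepsilon$ in the proximal matrix, which is what makes their GR-PPA partly serial. Their experiments favour penalties near the boundary of their parameter region, and they point out that other positive definite matrices could be used. This suggests the following question.

*Which penalties can be realized by some proximal matrix, and how much is gained from each additional serial stage?*

To our knowledge, earlier sharp thresholds each concern one fixed scheme. Here we optimize over the whole matrix. Section 2 gives the exact region (Theorem 2.1), the convergence of the resulting algorithm (Theorem 2.2), the limits of indefinite matrices (Theorem 2.3) and the best linear rate (Theorem 2.4). Section 3 treats the test problem of [1] and compares thresholds. Section 4 concludes.

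## 2 Main results

We first describe the matrices that split the iteration and construct the best ones. The resulting staged PPA (S-PPA) is analyzed afterwards.

### 2.1 Formation of S-PPA

With $w=(x,\lambda)$ and $\gamma\in(0,2)$, the relaxed PPA is
$$0\in\begin{pmatrix}\partial f(\tilde x^k)-A^{\mathsf T}\tilde\lambda^k\\ A\tilde x^k-b\end{pmatrix}+G(\tilde w^k-w^k),\qquad w^{k+1}=w^k+\gamma(\tilde w^k-w^k). \tag{2.1}$$
Fix $\beta>0$, let $H=H^{\mathsf T}$ and $E=[E_1,\dots,E_p]$ be arbitrary, and put
$$G=\begin{bmatrix}H&-E^{\mathsf T}\\-E&\beta^{-1}I\end{bmatrix},\qquad N=H-\beta E^{\mathsf T}E,\qquad T=H+\beta(A+E)^{\mathsf T}(A-E).$$
For $v=(v_x,v_\lambda)$ we have
$$\|v\|_G^2=\|v_x\|_N^2+\beta^{-1}\|v_\lambda-\beta Ev_x\|^2, \tag{2.2}$$
so $G\succ0$ if and only if $N\succ0$. With $r^k=Ax^k-b$ and $\Delta x=\tilde x^k-x^k$, the inclusion in (2.1) is equivalent to
$$\tilde\lambda^k=\lambda^k-\beta\big(r^k+(A-E)\Delta x\big),\qquad 0\in\partial f(\tilde x^k)-A^{\mathsf T}\lambda^k+\beta(A+E)^{\mathsf T}r^k+T\Delta x. \tag{2.3}$$
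Thus $T$ determines which subproblems have to wait for which.

A *schedule* is a partition of $\{1,\dots,p\}$ into consecutive nonempty stages $I_1,\dots,I_q$. We say that $G$ *splits with penalties* $\sigma_i>0$ if $T_{ii}=\sigma_iA_i^{\mathsf T}A_i$ and, for $j\ne i$, $T_{ij}=0$ unless $j$ is in an earlier stage than $i$. Then (2.3) consists of the subproblems (1.2), solved in parallel within each stage.

For any $\varepsilon\in\mathbb R^p$ that is constant on stages, define $G(\varepsilon)$ by
$$E_i=\varepsilon_iA_i,\qquad H_{ij}=\big[\sigma_i\delta_{ij}-\beta(1+\varepsilon_i)(1-\varepsilon_j)\big]A_i^{\mathsf T}A_j\quad(i\le j). \tag{2.4}$$
This matrix splits, with $T_{ij}=2\beta(\varepsilon_i-\varepsilon_j)A_i^{\mathsf T}A_j$ for $i>j$. Couplings given by such differences also occur in Xu's mixing matrix [8].

After rescaling the multiplier by $\tau$, the matrix of [1] is $G(\varepsilon/\tau,1,\dots,1)$ with $\beta=\tau^2/s$. Our $\sigma_i$ is denoted $\bar\sigma_i$ there, and the parameter region of [1] reads
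$$\sigma_1>\beta\big(1+(p-1)|\varepsilon|/\tau\big),\qquad \sigma_i>\beta\big(p-1+|\varepsilon|/\tau\big)\quad(i\ge2). \tag{2.5}$$

To state the exact region, define the stage loads $\omega_g=\sum_{i\in I_g}\beta/\sigma_i$, the total load $W=\sum_g\omega_g$, and
$$\Phi=\min\Big\{\sum_{g=1}^q\frac{\sin^2\theta_g}{\omega_g}\ :\ \theta_g\ge0,\ \sum_{g=1}^q\theta_g=\frac\pi2\Big\},\qquad c_q=q\sin\frac{\pi}{2q}. \tag{2.6}$$
Fix a minimizer $\theta$ and set
$$a_g=\frac{\sin^2\theta_g}{\omega_g\Phi},\qquad e_g^*=\sum_{l<g}a_l-\sum_{l>g}a_l. \tag{2.7}$$
Since $\sum_g a_g=1$, we have $-1\le e_1^*\le\dots\le e_q^*\le1$. Finally, for $e\in\mathbb R^q$ and vectors $V_1,\dots,V_q$ in a Euclidean space, let
$$Q_e(V)=\sum_g\|V_g\|^2+2\sum_{g<l}(1+e_g-e_l)\langle V_g,V_l\rangle.$$

**Lemma 2.1.**

(a) There are $V_1,\dots,V_q\in\mathbb R^2$ such that $\sum_g\|V_g\|^2/\omega_g=\Phi$ and $Q_e(V)=1$ for every $e$.

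(b) For every $V$, $\ \Phi\,Q_{e^*}(V)\le\sum_g\|V_g\|^2/\omega_g$.

(c) $W\Phi\le c_q^2$. If the loads are equal, then equality holds and one may take $e_g^*=(2g-1-q)/q$.

**Proof.** Put $Z_g=\sum_{l\le g}V_l-\sum_{l>g}V_l$ for $0\le g\le q$. This is a bijection onto the sequences with $Z_0=-Z_q$, with inverse $V_g=(Z_g-Z_{g-1})/2$. Setting $e_{q+1}=e_1+2$ and comparing coefficients gives
$$Q_e(V)=\sum_{g=1}^q\frac{e_{g+1}-e_g}{2}\|Z_g\|^2. \tag{2.8}$$

(a) Let $Z_g$ be the unit vector with polar angle $s_g=2(\theta_1+\dots+\theta_g)$, where $s_0=0$. Then $Z_q=-Z_0$ and $\|V_g\|=\sin\theta_g$. The coefficients in (2.8) sum to one, so $Q_e(V)=1$.

(b) By (2.7) and (2.8),
$$Q_{e^*}(V)=\frac12\sum_ga_g\big(\|Z_{g-1}\|^2+\|Z_g\|^2\big).$$
Suppose first that $\theta$ is not a vertex of the simplex in (2.6). The partial derivative $\sin2\theta_g/\omega_g$ is positive when $0<\theta_g<\pi/2$ and zero when $\theta_g=0$. Minimality therefore forces every $\theta_g$ to be positive, and $\sin2\theta_g=\nu\omega_g$ for a common $\nu>0$.

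Let $Z(s)$ satisfy $Z(s_g)=Z_g$ and solve $Z''+Z=0$ between consecutive nodes. Integration by parts on each interval yields
$$\begin{aligned}4\Big(\sum_g\frac{\|V_g\|^2}{\omega_g}-\Phi Q_{e^*}(V)\Big)&=\nu\sum_g\frac{\cos2\theta_g\,(\|Z_{g-1}\|^2+\|Z_g\|^2)-2\langle Z_{g-1},Z_g\rangle}{\sin2\theta_g}\\&=\nu\int_0^\pi\big(\|Z'\|^2-\|Z\|^2\big)\,ds.\end{aligned}$$
The extension $Z(s+\pi)=-Z(s)$ is continuous, $2\pi$-periodic and of mean zero. Hence the integral is nonnegative by Wirtinger's inequality.

Suppose next that $\theta_g=\pi/2$ for some $g$, so that $\Phi=1/\omega_g$ and $a_g=1$. Let $W'=W-\omega_g$. Moving to $\theta_l=t\omega_l$ for $l\ne g$ and $\theta_g=\pi/2-tW'$ changes the objective by $t^2W'(1-W'/\omega_g)+o(t^2)$. Thus $W'\le\omega_g$, and the Cauchy–Schwarz inequality gives
$$Q_{e^*}(V)=\|V_g\|^2+\Big\|\sum_{l<g}V_l-\sum_{l>g}V_l\Big\|^2\le\omega_g\sum_l\frac{\|V_l\|^2}{\omega_l}.$$

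(c) The function $\sin^2t/t$ is concave on $(0,\pi/2]$. Indeed, its second derivative is $2t^{-3}[(\sin t-t\cos t)^2-t^2\sin^2t]$, and $0\le\sin t-t\cos t=\int_0^ts\sin s\,ds\le t\sin t$. Using the feasible point $t_g=\pi\omega_g/(2W)$ and Jensen's inequality,
$$W\Phi\le\frac\pi2\sum_g\frac{\sin^2t_g}{t_g}\le c_q^2.$$
Now let the loads be equal. For $q\le2$ the objective in (2.6) is constant. For $q\ge3$, the condition $W'\le\omega_g$ excludes a vertex, so all $\theta_g$ are positive and all $\sin2\theta_g$ are equal. Two different angles would then sum to $\pi/2$, which is impossible. In all cases $\theta_g=\pi/(2q)$ is a minimizer. $\square$

For equal loads, (b) is a discrete Wirtinger inequality of the type studied by Fan, Taussky and Todd [12].

**Theorem 2.1.** Fix a schedule, $\beta>0$ and penalties $\sigma_i>0$.

(i) If $\Phi>1$, then $G(\varepsilon)$ with $\varepsilon_i=e^*_g$ for $i\in I_g$ is positive definite.

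(ii) Suppose that the ranges of $A_1,\dots,A_p$ have a common nonzero vector. If any positive definite $G$ splits with these penalties, then $\Phi>1$, and consequently
$$\sum_{i=1}^p\frac\beta{\sigma_i}<c_q^2<\frac{\pi^2}4.$$

In particular, for such data and $q$ stages of equal size, a common penalty $\sigma$ is realized by a positive definite matrix if and only if $\sigma>\beta p/c_q^2$.

**Proof.** (i) For later use take $\varepsilon_i=\alpha e_g^*$ with $0<\alpha\le1$, and let $V_g=\sum_{i\in I_g}A_ix_i$. By Cauchy–Schwarz, $\beta\|V_g\|^2/\omega_g\le\sum_{i\in I_g}\sigma_i\|A_ix_i\|^2$. Hence (2.4) and Lemma 2.1(b) give
$$\|x\|_N^2+(1-\alpha)\beta\|Ax\|^2=\sum_i\sigma_i\|A_ix_i\|^2-\alpha\beta Q_{e^*}(V)\ge\Big(1-\frac\alpha\Phi\Big)\sum_i\sigma_i\|A_ix_i\|^2. \tag{2.9}$$
The case $\alpha=1$ proves (i).

(ii) Choose a unit vector $u$ and vectors $\xi_i$ with $A_i\xi_i=u$. Put $\varepsilon_i=u^{\mathsf T}E_i\xi_i$ and $n_{ij}=\xi_i^{\mathsf T}N_{ij}\xi_j$. Since $T=N+\beta(A^{\mathsf T}A+E^{\mathsf T}A-A^{\mathsf T}E)$,
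$$\xi_i^{\mathsf T}T_{ij}\xi_j=n_{ij}+\beta(1+\varepsilon_i-\varepsilon_j).$$
Splitting gives $n_{ij}=\sigma_i\delta_{ij}-\beta(1+\varepsilon_i-\varepsilon_j)$ for $i\le j$. For distinct $i,j$ in one stage, both $T_{ij}$ and $T_{ji}$ vanish, so $\varepsilon_i=\varepsilon_j$. Denote the value on $I_g$ by $e_g$.

Take $V$ from Lemma 2.1(a), and let $v_i=\beta V_g/(\sigma_i\omega_g)$ for $i\in I_g$. Then $\sum_{i\in I_g}v_i=V_g$ and
$$\sum_{i,j}n_{ij}\langle v_i,v_j\rangle=\beta\sum_g\frac{\|V_g\|^2}{\omega_g}-\beta Q_e(V)=\beta(\Phi-1). \tag{2.10}$$
The matrix $(n_{ij})$ is positive definite, so $\Phi>1$. The remaining claims follow from Lemma 2.1(c). $\square$

**Remark 2.1.** The region $\Phi>1$ does not depend on the order of the stages. For $q=2$ it is $\max\{\omega_1,\omega_2\}<1$. For $q=3$ and loads satisfying the strict triangle inequalities, the numbers $2\theta_g$ are the angles of the triangle with sides $\omega_g$, and the region becomes
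$$2(\omega_1\omega_2+\omega_2\omega_3+\omega_3\omega_1)-\omega_1^2-\omega_2^2-\omega_3^2>4\omega_1\omega_2\omega_3.$$
The gains $c_q^2$ for $q=1,2,3,4$ are $1,\ 2,\ 2.25,\ 2.343\ldots$, with limit $2.467\ldots$. A few stages thus give almost all of the available gain.

Substituting (2.4) into (2.3) produces the following method.

---

**Algorithm 2.1** (S-PPA for Problem (1.1))

1. Choose a schedule, $\gamma\in(0,2)$, $\alpha\in[\gamma(4-\gamma)/4,\,1]$, and $\beta,\sigma_i>0$ with $\Phi>\alpha$. Set $\varepsilon_i=\alpha e^*_g$ for $i\in I_g$, and choose $w^0$.
2. For $k=0,1,\dots$, set $r^k=Ax^k-b$ and perform steps 3–5.
3. For $g=1,\dots,q$, and for all $i\in I_g$ in parallel, let $\tilde x_i^k=x_i^k+\Delta x_i$ solve (1.2) with
$$\hat\lambda_i=\lambda^k-\beta(1+\varepsilon_i)r^k-2\beta\sum_{j\in I_1\cup\dots\cup I_{g-1}}(\varepsilon_i-\varepsilon_j)A_j\Delta x_j.$$
4. Set $\tilde\lambda^k=\lambda^k-\beta\big(r^k+\sum_j(1-\varepsilon_j)A_j\Delta x_j\big)$.
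5. Set $w^{k+1}=w^k+\gamma(\tilde w^k-w^k)$.

---

Each block is solved once per iteration, and steps 3 and 4 need only two running sums. For $\alpha<1$ the proximal matrix may be indefinite.

### 2.2 Convergence analysis of S-PPA

We compensate for indefiniteness with the constraint residual. This adapts the device behind the factor $3/4$ in [6, 7]. Put
$$h=1-\frac\gamma2,\qquad \hat G=G+2h^2\beta\,\mathrm{Diag}(A^{\mathsf T}A,0),$$
and note that $1-h^2=\gamma(4-\gamma)/4$.

**Lemma 2.2.** Let $v$ and $d$ satisfy $A(v_x+d_x)=Ed_x-d_\lambda/\beta$, and put $a=A(v_x+\frac\gamma2d_x)$. Then
$$\|v+\gamma d\|_{\hat G}^2=\|v\|_{\hat G}^2+2\gamma\langle v+d,Gd\rangle-\gamma(2-\gamma)R,$$
where $R=\|d_x\|_N^2+h^2\beta\|Ad_x\|^2+\beta\|a\|^2$.

**Proof.** Expanding the square gives
$$\|v+\gamma d\|_G^2=\|v\|_G^2+2\gamma\langle v+d,Gd\rangle-\gamma(2-\gamma)\|d\|_G^2. \tag{2.11}$$
By (2.2),
$$\|d\|_G^2=\|d_x\|_N^2+\beta\|a+hAd_x\|^2=R+2h\beta\langle a,Ad_x\rangle.$$
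Also $\|A(v_x+\gamma d_x)\|^2-\|Av_x\|^2=2\gamma\langle a,Ad_x\rangle$. Add $2h^2\beta$ times this identity to (2.11). The terms in $\langle a,Ad_x\rangle$ cancel because $2-\gamma=2h$. $\square$

**Theorem 2.2.** Under Assumption 1.1, Algorithm 2.1 has $\hat G\succ0$, and $w^k$ converges to a saddle point. The sequence $\|w^{k+1}-w^k\|_{\hat G}^2$ is nonincreasing and is $o(1/k)$. Moreover, $\bar x_t=\frac1{t+1}\sum_{k=0}^t\tilde x^k$ satisfies
$$f(\bar x_t)-f(x^*)-\langle\lambda,A\bar x_t-b\rangle\le\frac{\|w^0-(x^*,\lambda)\|_{\hat G}^2}{2\gamma(t+1)}\qquad\text{for all }\lambda\in\mathbb R^m.$$

**Proof.** Since $h^2\ge1-\alpha$ and $\Phi>\alpha$, (2.9) gives $N+h^2\beta A^{\mathsf T}A\succ0$. Thus $\hat G\succ0$ by (2.2). In Lemma 2.2 we have $d_\lambda=\beta(Ed_x-a-hAd_x)$, so $R\ge c\|d\|_{\hat G}^2$ for some constant $c>0$.

Let $F$ be the iteration map, which is well defined because (1.2) is strongly convex. For two points $w,w'$, take $v=w-w'$ and $d=(\tilde w-w)-(\tilde w'-w')$. The hypothesis of Lemma 2.2 holds, and monotonicity in (2.1) gives $\langle v+d,Gd\rangle\le0$. Therefore
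$$\|Fw-Fw'\|_{\hat G}^2\le\|w-w'\|_{\hat G}^2-\frac{c(2-\gamma)}{\gamma}\|(Fw-w)-(Fw'-w')\|_{\hat G}^2.$$
The fixed points of $F$ are the saddle points. Taking $w'$ to be one of them shows that $\|w^k-w'\|_{\hat G}$ is nonincreasing and that $\sum_k\|w^{k+1}-w^k\|_{\hat G}^2<\infty$. Hence $w^k$ has a cluster point. It is fixed by the continuous map $F$, so the whole sequence converges to it. Taking $(w,w')=(w^k,w^{k+1})$ shows that the summable sequence is nonincreasing, and hence $o(1/k)$.

Finally take $v=w^k-(x^*,\lambda)$ and $d=\tilde w^k-w^k$. The subgradient inequality in (2.1) and Lemma 2.2 give
$$f(\tilde x^k)-f(x^*)-\langle\lambda,A\tilde x^k-b\rangle\le-\langle v+d,Gd\rangle\le\frac{\|v\|_{\hat G}^2-\|v+\gamma d\|_{\hat G}^2}{2\gamma}.$$
Sum over $k$ and use the convexity of $f$. $\square$

### 2.3 Limits of indefinite proximal matrices

Put $M=4/(\gamma(4-\gamma))=1/(1-h^2)$. With equal loads, Theorem 2.2 permits every $W<Mc_q^2$. We now show that convergence alone forces a bound on $W$ that is independent of $p$. It suffices to consider the scalar problems
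$$\min\ \tfrac12x^{\mathsf T}Dx\quad\text{s.t.}\quad\mathbf 1^{\mathsf T}x=0,\qquad D\succ0\text{ diagonal}. \tag{2.12}$$
The next lemma uses the band structure familiar from the discriminant of Hill's equation.

**Lemma 2.3.** Let $M\ge1$, and let $P$ be a real polynomial with $P(0)=0$, $P'(0)>0$ and $0<P\le M$ on $(0,1)$. If $P-y$ has only real zeros for every $y\in[0,1]$, then
$$P'(0)\le3M\max\{14,\,8\log(2M)\}.$$

**Proof.** Let $a\in(0,1]$ maximize $P$ on $[0,1]$. Since $P$ has only real zeros, $\ell(t)=\log(P(t)/t)$ is concave on $[0,1)\cup\{a\}$. From $P'(a)\ge0$ we get $\ell'(a)\ge-1/a$. Thus $\ell(0)\le\ell(a)+1$, and $P'(0)\le3M/a$.

It remains to prove that $1/a\le14$ whenever $1/a>8\log(2M)$. In that case $a<1/4$ and $\ell'(a)=-1/a$. By concavity,
$$P(t)\le M\frac ta\exp\Big(1-\frac ta\Big)\le2M\exp\Big(-\frac t{2a}\Big)<1\qquad\big(\tfrac14\le t<1\big).$$
No critical value of $P$ lies in $(0,1)$, since a small change of $y$ would then create nonreal zeros. So $P^{-1}((0,1))$ consists of $\deg P$ disjoint intervals. The $j$th joins a zero $t_j$ of $P$ to a zero $s_j$ of $1-P$, and these endpoints list all the zeros with multiplicity. Hence
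$$\frac{P'(t)}{P(t)(1-P(t))}=\sum_j\Big(\frac1{t-t_j}-\frac1{t-s_j}\Big).$$
Evaluate this at $t=1/2$. The interval containing $[1/4,1)$ contributes at most $4+2$ in absolute value. The others together contribute at most $\int_{\mathbb R\setminus[1/4,1]}(s-\frac12)^{-2}ds=6$. Therefore $|P'(\frac12)/P(\frac12)|\le12$, and $-1/a=\ell'(a)\ge\ell'(\frac12)\ge-14$. $\square$

**Theorem 2.3.** Let $A_i=1$ for all $i$, and let $G$ be any symmetric splitting matrix, definite or not.

(i) If $\Phi<1$, there is a problem (2.12) on which (2.1) diverges for all $\gamma<2$ sufficiently close to $2$.

(ii) Fix $\gamma\in(0,2)$. If (2.1) converges on every problem (2.12) from every starting point, then
$$\sum_{i=1}^p\frac\beta{\sigma_i}\le3M\max\{14,\,8\log(2M)\}.$$

**Proof.** Write $E=\varepsilon^{\mathsf T}$ and $\Sigma=\mathrm{Diag}(\sigma_i)$, and put
$$\mathcal J=\begin{bmatrix}D&-\mathbf 1\\\mathbf 1^{\mathsf T}&0\end{bmatrix},\qquad B(\zeta)=H-\Sigma+\beta(\zeta\mathbf 1+\varepsilon)(\zeta\mathbf 1-\varepsilon)^{\mathsf T}.$$
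The iteration matrix is $I-\gamma(I+\mathcal J^{-1}G)^{-1}$. An eigenvalue $\xi$ of $\mathcal J^{-1}G$ gives the eigenvalue $1-\gamma/(1+\xi)$ of the iteration, whose modulus exceeds one exactly when $\operatorname{Re}\xi<-h$. By a Schur complement, $-\zeta$ is an eigenvalue of $\mathcal J^{-1}G$ if and only if
$$\det(\Sigma+\zeta D+B(\zeta))=0. \tag{2.13}$$
Note that $B(0)=N-\Sigma$, that $B(1)=T-\Sigma$ is strictly lower triangular, and that $B(-\zeta)=B(\zeta)^{\mathsf T}$.

(i) The identity (2.10) did not use definiteness. It shows that $N$ is not positive semidefinite, so $N$ has a negative principal minor. Choose a positive diagonal $D_0$ that is small on the indices of this minor and large elsewhere, so that $\det(N+D_0)<0$. Then $\det(\Sigma+D_0+B(\zeta))$ is negative at $0$ and positive at $1$, and it vanishes at some $\zeta\in(0,1)$. With $D=D_0/\zeta$, the iteration diverges whenever $h<\zeta$.

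(ii) Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/p$. For $D=\varrho I$,
$$\mathcal J^{-1}=\begin{bmatrix}\Pi/\varrho&\mathbf 1/p\\-\mathbf 1^{\mathsf T}/p&\varrho/p\end{bmatrix}. \tag{2.14}$$
As $\varrho\to0$, the eigenvalues of $\varrho\mathcal J^{-1}G$ tend to those of $\Pi H\Pi$, together with zero. A negative limit would cause divergence, so $H$ is positive semidefinite on $\mathbf 1^\perp$.

The determinant $\det(I+t\Sigma^{-1}B(\zeta))$ is even in $\zeta$ and equals one at $\zeta=1$. It has degree at most two in $\zeta$, because $\zeta$ enters only through a rank-one term. Hence
$$\det(I+t\Sigma^{-1}B(\zeta))=1-(1-\zeta^2)P(t)$$
for a real polynomial $P$ with $P(0)=0$. Since $B_{ii}(\zeta)=-\beta(1-\zeta^2)$, we have $P'(0)=W$. We check the other hypotheses of Lemma 2.3.

*Real zeros.* For purely imaginary $\zeta$ the matrix $B(\zeta)$ is Hermitian, so the determinant has only real zeros in $t$. Thus $P-y$ has only real zeros for $0<y\le1$, and by continuity also for $y=0$.

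*Positivity.* For $0<t<1$, the matrix $H_t=H+(1/t-1)\Sigma$ is positive definite on $\mathbf 1^\perp$. Comparing coefficients of $\zeta^2$ gives
$$P(t)=\beta\det(t\Sigma^{-1})\,\mathbf 1^{\mathsf T}\mathrm{adj}(H_t)\mathbf 1=\beta p\det(t\Sigma^{-1})\det(H_t|_{\mathbf 1^\perp})>0,$$
where $H_t|_{\mathbf 1^\perp}$ is the compression to $\mathbf 1^\perp$.

*Upper bound.* If $P(t)>M$ for some $t\in(0,1)$, then $\zeta=\sqrt{1-1/P(t)}$ exceeds $h$ and satisfies (2.13) with $D=(1/t-1)\Sigma/\zeta$. This contradicts convergence.

Lemma 2.3 now gives the claim. $\square$

By (i), the region $\Phi>1$ is, up to its boundary, also the exact region in which some symmetric splitting matrix works for all relaxation factors. By (ii), a common penalty must grow linearly with $p$ for each fixed $\gamma$.

### 2.4 The best linear convergence rate

We next show that the smaller penalties give a better worst-case rate. Let $A_i=I$, let each $f_i$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and put $\kappa=L/\mu$. Douglas–Rachford splitting between $f$ and the constraint is a one-stage method, with factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)\approx1-2/\sqrt\kappa$ [13]. For two blocks, see also [14].

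**Theorem 2.4.**

(i) Take $q$ stages of equal size and $W\in[1/3,c_q^2)$. Run Algorithm 2.1 with $\alpha=1$, $\sigma_i=\sigma=\mu\sqrt{\kappa/W}$ and $\beta=\sigma W/p$. Then
$$\|w^{k+1}-w^*\|_G^2\le\Big(1-\frac{2\gamma}{\sqrt{\kappa/W}+4+18/(2-\gamma)}\Big)\|w^k-w^*\|_G^2.$$

(ii) Let $m=1$, and let $G$ be any positive definite matrix that splits into $q$ stages. Put $\vartheta=1$ if every stage has at least two blocks, and $\vartheta=1-c_q^2/(2p)$ otherwise. If $\vartheta\kappa>2p$, then on (2.12) with $D=\mu I$ or $D=LI$ the iteration has spectral radius at least
$$1-\frac{\gamma c_q}{\sqrt{\vartheta\kappa}-\sqrt{2p}}.$$

**Proof.** (i) The symmetric matrix with entries $(1+\varepsilon_i)(1-\varepsilon_j)$ for $i\le j$ is four times the covariance of a Brownian bridge at the times $(1+\varepsilon_i)/2$. It is therefore positive semidefinite, and $H\preceq\sigma I$.

Write $\tilde w^k-w^*=(y,\eta)$, $d=\tilde w^k-w^k$ and $\delta=\|d\|_G$. Put $u_i=\nabla f_i(\tilde x_i^k)-\nabla f_i(x_i^*)$, $z_i=u_i-\eta$ and $S=\langle u,y\rangle$. By (2.1), $z=-(Gd)_x$ and $S=-\langle\tilde w^k-w^*,Gd\rangle$. Cauchy–Schwarz in the $G$-inner product, together with $H\preceq\sigma I$, gives $\|z\|\le\sqrt\sigma\,\delta$.

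The standard inequality $(1+1/\kappa)S\ge\mu\|y\|^2+\|u\|^2/L$ becomes
$$U^2:=\sigma\|y\|^2+\frac{\|u\|^2}{\beta p}\le(1+1/\kappa)\sqrt{\kappa/W}\,S.$$
Now use $|\varepsilon_i|\le1$, $\langle u_i,y_i\rangle\ge0$ and $\sigma/(\beta p)=1/W\le3$:
$$\begin{aligned}\|\tilde w^k-w^*\|_G^2&\le\sigma\|y\|^2-2\sum_i\varepsilon_i\langle u_i-z_i,y_i\rangle+\frac{\|u-z\|^2}{\beta p}\\&\le U^2+2S+2\sqrt{1+1/W}\,U\delta+\delta^2/W\\&\le\big(\sqrt{U^2+2S}+2\delta\big)^2.\end{aligned}$$
With $C=\sqrt{\kappa/W}+4$ we have $U^2+2S\le CS$. Consequently
$$\|w^k-w^*\|_G^2\le(\sqrt{CS}+3\delta)^2\le\Big(\frac C{2\gamma}+\frac9{\gamma(2-\gamma)}\Big)\big(2\gamma S+\gamma(2-\gamma)\delta^2\big).$$
By (2.11), the last factor equals $\|w^k-w^*\|_G^2-\|w^{k+1}-w^*\|_G^2$. This proves (i).

(ii) For scalar blocks, the proof of Theorem 2.1(ii) shows that $G$ has the form (2.4). Let $\bar\sigma$ be the mean penalty and $\Lambda=\lambda_{\max}(\Pi H\Pi)$. Theorem 2.1 and the inequality between arithmetic and harmonic means give $\bar\sigma/(\beta p)\ge1/W>1/c_q^2$.

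For $i<j$, the Rayleigh quotient of $H$ at the difference of the $i$th and $j$th coordinate vectors is
$$\frac{\sigma_i+\sigma_j}2+\frac\beta2\big[(\varepsilon_j-\varepsilon_i)^2-2(\varepsilon_j-\varepsilon_i)\big].$$
The bracket is at least $-1$, so the two largest penalties give $\Lambda\ge\bar\sigma-\beta/2$. The bracket vanishes within a stage. If every stage has at least two blocks, choosing the two largest penalties in a stage of largest mean gives $\Lambda\ge\bar\sigma$. In both cases $\Lambda\ge\vartheta\bar\sigma$.

For $D=\varrho I$, write $G^{1/2}\mathcal J^{-1}G^{1/2}=Y+K$ with $Y$ symmetric and $K$ skew-symmetric. By (2.14),
$$\lambda_{\max}(Y)\ge\max\Big\{\frac\Lambda\varrho,\frac\varrho{\beta p}\Big\},\qquad\|K\|_F^2=\frac{2\,\mathbf 1^{\mathsf T}N\mathbf 1}{\beta p^2}\le\frac{2\operatorname{tr}N}{\beta p}\le\frac{2\bar\sigma}\beta.$$
Thus $\lambda_{\max}(Y)\ge\sqrt{\Lambda\kappa/(\beta p)}$ for $\varrho=\mu$ or for $\varrho=L$.

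We finish with a standard argument for nearly Hermitian matrices (cf. [15]). In a unitary basis that triangularizes $Y+K$, the off-diagonal parts of $Y$ and $K$ have the same Frobenius norm. The diagonal of $Y$ consists of the real parts of the eigenvalues. By Weyl's inequality, some eigenvalue $\xi$ satisfies
$$\operatorname{Re}\xi\ge\lambda_{\max}(Y)-\|K\|_F\ge\sqrt{\frac{\bar\sigma}{\beta p}}\big(\sqrt{\vartheta\kappa}-\sqrt{2p}\big)\ge\frac{\sqrt{\vartheta\kappa}-\sqrt{2p}}{c_q}.$$
Finally, $|1-\gamma/(1+\xi)|\ge1-\gamma/\operatorname{Re}\xi$. $\square$

**Remark 2.2.** Fix $p$ and let $\kappa\to\infty$, taking $\gamma=2-\kappa^{-1/4}$ and $W\to c_q^2$ in (i). For equal stages of at least two blocks, the two bounds match. The best worst-case factor of a positive definite splitting PPA on scalar blocks is then
$$1-\frac{2q\sin\frac\pi{2q}+o(1)}{\sqrt\kappa},$$
and S-PPA achieves this factor in every dimension. The constants for $q=1,2,3$ are $2$, $2\sqrt2$ and $3$. Over all schedules, the best constant lies between $2c_p$ and $\pi(1-\pi^2/(8p))^{-1/2}$, so it tends to $\pi$ as $p\to\infty$.

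## 3 Application and comparisons

The comparisons below concern proved parameter bounds. No numerical experiments are reported.

### 3.1 Test problem

The latent variable graphical model selection problem tested in [1] has three blocks and the constraint $X-S+L=0$. Here $(A_1,A_2,A_3)=(I,-I,I)$, so Theorem 2.1(ii) applies.

For a common penalty, (2.5) requires at least $\sigma>2\beta$, and it requires $\sigma>3\beta$ for the choice $\varepsilon=\tau$ used in those experiments. With three stages, the exact condition over all positive definite splitting matrices is $\sigma>4\beta/3$. It is attained by $\varepsilon=(-\frac23,0,\frac23)$.

For $\gamma=1$, Theorem 2.2 allows every $\sigma>\beta$, with $\varepsilon=(-\frac12,0,\frac12)$. The subproblems keep the closed forms given in [1], and only their multipliers change:
$$\hat\lambda_1=\lambda^k-\tfrac\beta2r^k,\qquad\hat\lambda_2=\lambda^k-\beta(r^k+\Delta X),\qquad\hat\lambda_3=\lambda^k-\beta\big(\tfrac32r^k+2\Delta X-\Delta S\big),$$
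$$\lambda^{k+1}=\lambda^k-\beta\big(r^k+\tfrac32\Delta X-\Delta S+\tfrac12\Delta L\big).$$

### 3.2 Comparison of parameter bounds

Table 1 lists the thresholds for a common ratio $\sigma/\beta$, without over-relaxation.

| Method | Threshold for $\sigma/\beta$ |
|---|---|
| Proximal Jacobian method [3] | $p$ |
| GR-PPA [1] | $p-1$ |
| Indefinite Jacobian method [6] | $0.75p$ |
| Two equal groups [5] | $0.5p$ |
| Hybrid method [8], any mixing vector | above $0.458p$ |
| S-PPA, $q=p$, positive definite | $p/c_p^2\sim4p/\pi^2\approx0.405p$ |
| S-PPA, $q=p$, $\alpha=3/4$ | $3p/(4c_p^2)\sim3p/\pi^2\approx0.304p$ |

Table 1: Thresholds in the respective convergence conditions.

The last entry is at most $3p/8$, so it is below all the earlier ones for every $p\ge2$.

The entry for [8] is obtained as follows. For $A_i=1$, condition (25) there reads $\sigma I\succeq\beta'(\Gamma+\alpha' uu^{\mathsf T})$. Here $\beta'\ge\beta$, $\alpha'\ge1$, $u$ is the mixing vector, and $\Gamma_{ij}=1-u_{\max\{i,j\}}$. Let $Z_0,\dots,Z_p$ be equally spaced on an arc of length $2$ of the unit circle, and put $v_i=Z_i-Z_{i-1}$. Then
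$$\sum_{i,j}(\Gamma_{ij}+u_iu_j)\langle v_i,v_j\rangle=\|Z_p-Z_0\|^2+\Big\|Z_0+\sum_iu_iv_i\Big\|^2-1\ge4\sin^21-1.$$
Since $\sum_i\|v_i\|^2\le4/p$, that condition forces $\sigma/\beta\ge(\sin^21-\frac14)p>0.458p$.

## 4 Concluding remarks

The penalties that a positive definite splitting PPA can realize for all data are exactly those with $\Phi>1$. One scalar coupling parameter per stage reaches this whole region. Relative to fully parallel updating, serial stages reduce a common penalty by a factor approaching $\pi^2/4$. For many blocks, they improve the constant in the best linear rate by a factor approaching $\pi/2$.

Two questions remain open. First, for fixed $\gamma$ and indefinite matrices we have determined the order of the penalty in $p$, but not the sharp constant. At $\gamma=1$, the supremum of the admissible total load lies between $\pi^2/3$ and $56$. Second, when the ranges of the $A_i$ have no common nonzero vector, $\Phi>1$ is still sufficient but need not be necessary. The exact region for such data is unknown.
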